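# Nondegenerate Necessary Conditions of Optimality for a Time-Optimal Bi-level Sweeping Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimum time bi-level problem of Khalil and Lobo Pereira (2020), whose low level is a sweeping process with a *truncated normal cone*, and we allow finitely many groups. The conditions published for the one-group problem admit a multiplier along every feasible process. Assuming convex velocity sets, a transversality condition at contact times, and partial calmness, we prove a maximum principle in Gamkrelidze's form. It involves no value function, allows arbitrary contact sets, and contains a new inequality valid at *every* contact time. Partial calmness is automatic when the low level velocity–cost sets are closed and convex. The multipliers are *nondegenerate* under a qualification of the high level constraints, and *normal* if, moreover, the velocity sets contain a ball about the origin. In the latter case the qualification is automatic for the original one-group problem. Under velocity–cost convexity and a Slater condition, each low level problem has a normal multiplier of its own. Examples show that the low level state constraint multiplier cannot in general be monotone, and that convexity of the high level control set cannot be dropped.

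**Keywords:** Optimal control theory, Sweeping process, Bi-level optimization, Nondegenerate maximum principle.

## 1. INTRODUCTION

The subject of this article is the minimum time control of a structured crowd, posed as a bi-level sweeping problem in Khalil and Lobo Pereira (2019). For one group, a maximum principle in Gamkrelidze's form appears in Khalil and Lobo Pereira (2020, Theorem 2.2) and in the journal version, Lobo Pereira and Khalil (2022, Theorem 1). Our purpose is to obtain nondegenerate conditions, for any number $N$ of groups.

Group $i$ has position $x_i\in\mathbb R^n$ and is confined to $y_i+Q_i$, where $Q_i=r_iB$. Put $\xi_i=x_i-y_i$ and $h_i=\frac12(|\xi_i|^2-r_i^2)$. The high level problem is

$$
\begin{aligned}
(P_H)\quad&\text{Minimize } T\\
\text{subject to }&\dot y=v\in V:=V_1\times\dots\times V_N\quad\text{a.e.},\\
&y(0)=y_0,\quad y(T)\in\Gamma,\\
&g_j(y(t))\le0\quad\forall t\in[0,T],\ j\in\mathcal J,\\
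&\text{each }(P_L^i(T,y))\text{ has a solution.}
\end{aligned}
$$

Here $\mathcal J$ is finite, the $g_j$ are $C^2$, $\Gamma\subset\{g\le0\}$ is closed, and $y_0\in\{g\le 0\}\setminus\Gamma$. The $g_j$ may describe walls or forbid the balls to overlap. The low level problems are

$$
\begin{aligned}
(P_L^i(T,y))\quad&\text{Minimize }\int_0^T\ell(u_i,\eta_i)\,dt,\qquad \ell(u_i,\eta_i):=|u_i|^2+\alpha\eta_i^2,\\
\text{subject to }&\dot x_i=f_i(x_i,u_i)-\eta_i\xi_i,\quad u_i\in U_i,\quad\eta_i\in[0,\kappa_i]\quad\text{a.e.},\\
&h_i\le0\ \text{ on }[0,T],\qquad\eta_ih_i=0\ \text{ a.e.},
\end{aligned}
$$

where $\alpha\ge0$, $\kappa_i=M_i/r_i>0$, and $x_i(0)$ is a choice variable. These dynamics express the inclusion
$$\dot x_i\in f_i(x_i,u_i)-\big(N_{y_i+Q_i}(x_i)\cap M_iB\big).$$
We call $\eta_i$ the *reaction*. The conference paper has $\alpha=0$, and the journal version has $\alpha>0$.

A *process* is a tuple $(T,y,x,w)$, with $w=(v,u,\eta)$ measurable, that satisfies the dynamics and the pointwise and endpoint constraints of both levels. It solves the bi-level problem $(P_B)$ if it minimizes $T$ among the processes whose low level components are optimal.

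The problem of the two cited papers will be called the *exit problem*. With the room centred at the origin, it has $N=1$, the single constraint $g(y)=\frac12(|y|^2-R^2)$, and $\Gamma\subset\{g=0\}$. The set $\Gamma$ is the part of their target $\bar E$ that lies in $\{g\le0\}$.

Every process of the exit problem satisfies the conclusions of both cited theorems. In their notation, take
$$\lambda=r=0,\quad q_L=0,\quad\nu_L=0,\quad\nu_H\equiv1,\quad q_H=y.$$
The Hamiltonian then vanishes for all control values, the adjoint and boundary relations hold, and $q_H\neq0$ gives nontriviality. This is the known shift invariance of Gamkrelidze's multipliers (cf. Arutyunov et al. (2011)). Strengthening nontriviality is not the only change needed: Example 1 shows that the monotonicity of the low level multiplier has to be given up where the reaction acts.

Cao et al. (2022) treat several groups on a fixed horizon, again with monotone multipliers and the same type of nontriviality condition. For the full normal cone, maximum principles are proved in de Pinho et al. (2019) and Chamoun and Zeidan (2024) and, with free time, in Bettiol et al. (2026) and Cao et al. (2026). These results do not impose a bound on the reaction. The bound changes the conditions: in Bettiol et al. (2026) the adjoint is orthogonal to the normal wherever the reaction is positive, which fails in Example 1. Cortez et al. (2023) treat the complementarity relation as a nonregular mixed constraint.

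Section 2 contains the statements and three examples. Section 3 gives the proofs, and Section 4 concludes.

**Notation.** $B$ is the closed unit ball, $N_S$ the limiting normal cone, $\partial^C$ the Clarke subdifferential, $\nabla g$ the Jacobian of $g$, and $a^\pm=\max\{\pm a,0\}$. Symbols without a group index denote the corresponding $N$-tuples or products. For $a\in\mathbb R^N$ and $\xi\in(\mathbb R^n)^N$, we write $a\xi=(a_i\xi_i)_i$. Open subsets of $[0,T]$ are relatively open.

## 2. MAIN THEOREM

Fix a solution $(T^*,y^*,x^*,w^*)$ of $(P_B)$, and let $C_i=\{t:|\xi_i^*(t)|=r_i\}$ be the contact sets. Let $\underline m_i(t)$ and $\overline m_i(t)$ be the minimum and the maximum of $\langle\xi_i^*(t),f_i(x_i^*(t),u_i)-v_i\rangle$ over $U_i\times V_i$. We use the following hypotheses, each for all $i$.

- **H1** $f_i$ is bounded, Borel in $u_i$, and Lipschitz in $x_i$ uniformly in $u_i$.
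- **H2** The sets $f_i(x_i,U_i)$ are closed and convex.
- **H2⁺** The sets $\{(f_i(x_i,u_i),z):u_i\in U_i,\ z\ge|u_i|^2\}$ are closed and convex.
- **H3** $U_i$ and $V_i$ are compact, and $V_i$ is convex.
- **H4** For some $\delta>0$, $\delta B\subset f_i(x_i,U_i)$ for all $x_i$.
- **H5** $\underline m_i<M_ir_i$ and $\overline m_i>0$ on $C_i$.

H1, H2, H3 and H5 follow from the standing hypotheses of the journal version. The conference paper does not ask $V$ to be convex; Example 3 shows why we do. Under H3, H2⁺ implies H2. It holds, for instance, if $f_i$ is affine in $u_i$ and $U_i$ is compact and convex.

Let $\varphi_i(T,y)$ be the infimum of $(P_L^i(T,y))$. The next notion goes back to Ye and Zhu (1995). We use the global form adopted in the conference paper.

**Definition 2.1.** (Partial Calmness). $(P_B)$ is partially calm if, for some $\rho\ge0$, every process satisfies
$$T-T^*+\rho\sum_i\Big(\int_0^T\ell(u_i,\eta_i)\,dt-\varphi_i(T,y)\Big)\ge0 .$$

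**Proposition 1.** $(P_B)$ is partially calm if and only if $T\ge T^*$ for every process. This is always the case under H1, H2⁺ and H3.

The theorem depends on a choice of sets $K_i$, on which the reaction may be varied. The choice $K_i=C_i$ is always *allowed*. If $\underline m_i<0$ on $C_i$, we also allow any closed $K_i\subset C_i$ outside which $\eta_i^*=0$ a.e.

The derivative of $h_i$ along the dynamics is
$$d_i(y,x,w)=\langle\xi_i,f_i(x_i,u_i)-\eta_i\xi_i-v_i\rangle .$$
Define
$$
\begin{aligned}
W(t)&=\{w\in V\times U\times\textstyle\prod_i[0,\kappa_i]:\ \eta_i=0\text{ if }t\notin K_i\},\\
W_0(t)&=\{w\in W(t):\ d_i(y^*(t),x^*(t),w)=0\text{ if }t\in C_i\}.
\end{aligned}
$$
Thus $W_0(t)$ consists of the controls that are tangent to every active low level constraint. Nondegeneracy requires one more hypothesis.

- **H6** (a) For each $t$, the gradients of the $g_j$ active at $y^*(t)$ are positively linearly independent. (b) Some $w\in W_0(0)$ has $\langle\nabla g_j(y_0),v\rangle<0$ for all $j$ active at $y_0$. Some $w\in W_0(T^*)$ has $\langle\nabla g_j(y^*(T^*)),v\rangle>0$ for all $j$ active at $y^*(T^*)$.

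We write $\mu,\nu$ for the multipliers called $\nu_H,\nu_L$ in the cited papers. Given $q=(q_H,q_L)$, $\mu$ and $\nu$, set
$$p_H=q_H-\nabla g(y^*)^\top\mu+\nu\xi^*,\qquad p_L=q_L-\nu\xi^*. \tag{1}$$
The Hamiltonian is
$$
\begin{aligned}
H(t,w)&=\langle p_H,v\rangle+\langle p_L,f(x^*,u)-\eta\xi^*\rangle\\
&=\langle q_H-\nabla g(y^*)^\top\mu,v\rangle+\langle q_L,f(x^*,u)-\eta\xi^*\rangle-\langle\nu,d(y^*,x^*,w)\rangle .
\end{aligned}\tag{2}
$$

Let $p_i$ be the $i$th block of $p_L$, and let $D_i(t,\pi)=\partial_x^C\langle\pi,f_i(\cdot,u_i^*(t))\rangle(x_i^*(t))$. Put
$$\mathcal A_i(t)=\begin{cases}D_i(t,p_i),&t\notin C_i,\\ D_i(t,p_i^\tau)+D_i(t,p_i-p_i^\tau),&t\in C_i,\end{cases}$$
where $p_i^\tau$ is the component of $p_i$ orthogonal to $\xi_i^*$. If $f_i$ is $C^1$ in $x_i$, both expressions equal $\{\nabla_xf_i^\top p_i\}$.

**Theorem 2.2.** Let H1, H2, H3 and H5 hold. Suppose that H2⁺ holds or that $(P_B)$ is partially calm, and fix allowed sets $K_i$. Then there exist $\lambda\ge0$, a Lipschitz arc $q$, and bounded measurable functions $\mu,\nu$ defined at every point of $[0,T^*]$, with the following properties.

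Each $\mu_j$ is non-increasing, and is constant on intervals where $g_j(y^*)<0$. Each $\nu_i$ is non-increasing on intervals disjoint from $K_i$, and constant on intervals disjoint from $C_i$. Moreover:

1. *Nontriviality.* $\lambda+\|q\|_\infty+|\mu(0)|+\|\nu\|_{L^\infty}>0$.

2. *Adjoint Equations.* Almost everywhere,
$$-\dot q_H=\eta^*p_L+\nu\dot\xi^*-\sum_j\mu_j\nabla^2g_j(y^*)v^*,\tag{3}$$
$$-\dot q_L\in\mathcal A(t)-\eta^*p_L-\nu\dot\xi^*.\tag{4}$$

3. *Boundary Conditions.* $\mu(T^*)=0$, $-q_H(T^*)\in N_\Gamma(y^*(T^*))$, and
$$\nu(T^*)=0,\qquad q_L(T^*)=0,\qquad q_L(0)=\nu(0)\xi^*(0).\tag{5}$$

4. *Maximum and Time Transversality Conditions.* For a.e. $t$,
$$H(t,w^*(t))=\max_{w\in W(t)}H(t,w)=\lambda .$$

5. *Contact Condition.* For **every** $t\in[0,T^*]$ and every $w\in W_0(t)$, $H(t,w)\le\lambda$.

6. *Nondegeneracy.* If H6 holds, then $\lambda+\operatorname{meas}\{t:(p_H,p_L)(t)\ne0\}>0$.

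7. *Normality.* Suppose that H4 and H6(a) hold and that $\delta B\subset V_i$ for all $i$. Then H5 and H6(b) are automatic, and one may take $\lambda=1$, with $|p_H|+|p_L|\le1/\delta$ a.e.

**Corollary 2.3.** Consider the exit problem under H1, H2, H3, H4, and either H2⁺ or partial calmness. If $0\in V$, then conditions 1–6 hold for every closed $K_1\subset C_1$ outside which $\eta^*=0$ a.e. If $0\in\operatorname{int}V$, they hold with $\lambda=1$.

The multipliers may depend on the $K_i$. Small sets retain monotonicity away from the reaction, while $K_i=C_i$ gives the strongest conditions 4 and 5. On $K_i$, the function $\nu_i$ behaves like the multiplier of an equality state constraint (cf. Arutyunov and Karamzin (2016)). Condition 5 is a multiplier counterpart of the tangential Hamiltonian inequality in regional control (Barles et al. (2014)). Using a Hamiltonian condition at the endpoints to exclude degeneracy follows Arutyunov (2000).

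The effort $\ell$ is absent from Theorem 2.2 because, by Proposition 1, it does not influence $T^*$. Its minimization produces a second multiplier.

**Theorem 2.4.** Fix a group and drop its index. Assume H1, H2⁺ and H3. Assume also that, for some $\gamma_0>0$ and a.e. $t$ in a neighborhood of $C$,
$$\min_{u\in U}\langle\xi^*(t),f(x^*(t),u)-v^*(t)\rangle\le Mr-\gamma_0.\tag{6}$$
Then there exist a Lipschitz arc $q_L$ and a bounded measurable $\nu$, constant on intervals disjoint from $C$, such that, with $p_L=q_L-\nu\xi^*$:

1. Relations (4) and (5) hold.
2. For a.e. $t$, $(u^*(t),\eta^*(t))$ maximizes $\langle p_L,f(x^*,u)-\eta\xi^*\rangle-\ell(u,\eta)$ over $U\times[0,\kappa]$ if $\eta^*(t)>0$, and over $U\times\{0\}$ otherwise.
3. For some $c$, the function $\langle p_L,\xi^*\rangle^++ct$ is non-decreasing on a set of full measure containing $T^*$.

The following examples are exit problems with
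$$n=1,\quad r_1=M_1=1,\quad f(x,u)=u,\quad U=[-1,1],\quad\alpha=0,\quad y_0=0,\quad R=9,\quad\Gamma=\{9\}.$$
They satisfy all the hypotheses of the conference paper. We take $K_1=C_1$. Along each process below, (3) and (4) show that $P:=p_H+p_L$ is constant on $[0,T)$.

**Example 1** (monotonicity fails). Let $V=[-3,3]$. Along any process, $(x+y)/2$ has derivative at most $2$. Indeed, off the contact set the derivative is $(u+v)/2$, and a.e. on it the derivative is $\dot x\le2$. The function starts at a value at most $1/2$ and ends at a value at least $17/2$, so $T\ge4$. Equality holds for
$$x(0)=1,\qquad w^*=(3,1,0)\ \text{on }(0,1),\qquad w^*=(2,1,1)\ \text{on }(1,4).$$
The equality case leaves only this low level process for the given $y^*$, so it solves $(P_B)$.

On $(1,4)$, condition 4 gives $p_H=0$, $p_L=P$ and $\lambda=2P$. On $(0,1)$ it gives $3p_H+p_L=2P$, so $p_L=P/2$. Since $q_L$ is continuous and $\xi^*(1)=-1$, the function $\nu$ jumps *upward* by $\lambda/4$ at $t=1$. A non-increasing $\nu$ therefore forces $\lambda=0$ and $p_H=p_L=0$ a.e.

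**Example 2** (condition 5 is not redundant). With the same $V$, consider the non-optimal process $x(0)=1$, $w=(9/7,1,0)$, $T=7$. Its contact set is $\{0,7\}$. Conditions 1–4 hold with
$$\lambda=1,\quad\mu=0,\quad q_H=-\xi,\quad q_L=1+\xi,$$
and the monotone function $\nu(0)=2$, $\nu=1$ on $(0,7)$, $\nu(7)=0$.

However, any multiplier satisfying conditions 2–4 has $p_H=0$ and $P=\lambda$, so $q_H(7)=P+9\mu(7^-)\ge\lambda$. Since $(2,1,1)\in W_0(7)$, condition 5 gives $2\lambda\le\lambda$. Hence Corollary 2.3 rejects this process.

**Example 3** (convexity of $V$ is needed). Let $V=\{-3,3/2,3\}$. On the contact set, $|v|=|\dot x|\le2$ forces $v=3/2$ a.e. Thus $(y+3x)/4$ has derivative at most $3/2$, and $T\ge5$. As in Example 1, a solution is given by $x(0)=1$, $w^*=(3,1,0)$ on $(0,1)$, and $w^*=(3/2,1/2,1)$ on $(1,5)$.

On $(1,5)$, condition 4 forces $p_H=p_L=0$, so $\lambda=0$. It then gives $3|p_H|+|p_L|\le0$ a.e. on $(0,5)$. Thus condition 6 fails, although H6 holds.

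## 3. PROOF OF THE MAIN RESULTS

There are five steps. The first reduces $(P_B)$ to one level. In the second, instead of smoothing the cone, we keep the reaction as a control and penalize the complementarity relation. The final time is handled by the change of time of Dubovitskii and Milyutin (1965), with no upper bound on its rate. The third step applies the standard maximum principle, and the unbounded rate yields a Hamiltonian inequality at every time.

The fourth step is the central one. The approximate multipliers $\nu_i^k$ are not monotone, and we do not estimate their variation. We bound their values by using the fact that their direction of monotonicity is decided by the sign of $h_i$. The last step passes to the limit.

### 3.1 Reduction to a Single Level

The state and complementarity constraints amount to $\Pi=0$, where
$$\Pi(y,x,\eta)=\sum_j(g_j^+)^2+\sum_i\big[(h_i^+)^2+\eta_i(h_i^-)^2\big].$$

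**Proposition 2.** Assume H1, H2 and H3. Let $(T^k,y^k,x^k,w^k)$ satisfy the differential equations and the control bounds, with bounded initial states, $T^k\to\bar T>0$ and $\int_0^{T^k}\Pi\,dt\to0$. Then a subsequence of the trajectories converges uniformly to a trajectory on $[0,\bar T]$, generated by a control $w$ with $\Pi=0$ a.e. Under H2⁺, $w$ can be chosen so that, along the subsequence, $\int\ell(u_i,\eta_i)\le\liminf\int\ell(u_i^k,\eta_i^k)$ for all $i$.

*Proof.* Extend the controls by constant admissible values to a common interval. By Gronwall's inequality the trajectories are bounded and equi-Lipschitz. Along a subsequence they converge uniformly to some $(y,x)$, and $v^k,\ \eta^k,\ f_i(x_i^k,u_i^k),\ |u_i^k|^2$ converge weakly* to $v,\ \eta,\ \phi_i,\ z_i$.

By H1, $f_i(x_i,u_i^k)$ also converges weakly* to $\phi_i$. Mazur's lemma gives $v\in V$, $\eta_i\in[0,\kappa_i]$ and $\phi_i\in f_i(x_i,U_i)$ a.e. Under H2⁺ it also places $(\phi_i,z_i)$ in the set described there. A measurable selection gives $u_i$ with $f_i(x_i,u_i)=\phi_i$ and, under H2⁺, $|u_i|^2\le z_i$.

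The dynamics and $\Pi$ are affine in $\eta$, so they pass to the limit. Finally, $\int\eta_i^2$ is weakly lower semicontinuous. ∎

*Proof of Proposition 1.* In Definition 2.1, keep $(T,y)$ fixed and let the low level components run through minimizing sequences. This gives $T\ge T^*$. The converse holds with $\rho=0$.

Under H2⁺, Proposition 2 applied to those sequences shows that each $(P_L^i(T,y))$ has a solution. Hence $(T,y)$ is feasible for $(P_H)$, and $T\ge T^*$. ∎

### 3.2 The Penalized Problems

From now on $T=T^*$, and $c$ denotes constants independent of $k$ and $t$. We treat two cases together:

- **Case (H)** is that of Theorem 2.2. The rate of time is a control $\omega\in[\frac12,\infty)$, the running cost is $L=1$, and $J^*=T$.
- **Case (L)** is that of Theorem 2.4. We keep one group, set $\mathcal J=\emptyset$ and $\Gamma=\mathbb R^n$, and freeze $\omega=1$ and $v=v^*(t)$. Here $L=\ell$ and $J^*=\int_0^T\ell(u^*,\eta^*)\,dt$.

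By H5 or (6), together with H1 and compactness, there are $\gamma>0$ and open sets $O_i\supset C_i$, on which $|\xi_i^*|\ge r_i/2$, with the following property. For $t\in O_i$ and $(y,x)$ within a fixed small distance of $(y^*,x^*)(t)$, group $i$ has control values $w_i^{\rm in}$, $w_i^{\rm out}$ such that
$$d_i(y,x,w_i^{\rm in})\le-\gamma,\qquad d_i(y,x,w_i^{\rm out})\ge\gamma.\tag{7}$$
The reaction of $w_i^{\rm out}$ is $0$. The reaction of $w_i^{\rm in}$ is $\kappa_i$, except that it is $0$ in case (H) when $K_i\ne C_i$. In case (L), only $w^{\rm in}$ is asserted to exist, and only for a.e. $t\in O$.

Put $O_i^k=\{t:\operatorname{dist}(t,K_i)<2/k\}$ in case (H) when $K_i\ne C_i$, and $O_i^k=O_i$ otherwise. Let $W^k(t)$ be the set of control values $w$ that obey the control bounds and have $\eta_i=0$ whenever $t\notin O_i^k$. Then $w^*(t)\in W^k(t)$ a.e.

In case (L) let $\Theta=0$. In case (H) let
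$$\psi_i(t)=-h_i(\xi_i^*(t))+\min\{1,\operatorname{dist}(t,K_i)\},$$
$$\Theta(t,y,x)=\sum_j(g_j^+)^2+\sum_i\Big[(h_i^+)^2+\big((h_i+\psi_i(t))^-\big)^2\Big].$$
Each $\psi_i$ is Lipschitz, nonnegative, and zero on $K_i$. The last term of $\Theta$ therefore enforces contact on $K_i$.

Consider the problem
$$
\begin{aligned}
(P^k)\quad&\text{Minimize }J^k=\int_0^T\big[\omega(L+k\Pi)+k^3\Theta\big]dt\\
\text{subject to }&\dot y=\omega v,\quad\dot x=\omega(f(x,u)-\eta\xi),\quad\omega\in L^1,\quad w(t)\in W^k(t),\\
&y(0)=y_0,\quad y(T)\in\Gamma,\quad\xi_i(0),\,\xi_i(T)\in Q_i .
\end{aligned}
$$
The reference process, with $\omega=1$, is feasible and has cost $J^*$.

Take any feasible sequence with $J^k\le J^*$. The substitution $t\mapsto\int_0^t\omega$ turns it into a sequence with final times in $[T/2,T]$ and $\int\Pi\le J^*/k$. Apply Proposition 2, together with Proposition 1 in case (H) and low level optimality in case (L). This gives $\liminf\int\omega L\ge J^*$. Consequently $\inf J^k\to J^*$, and along every such sequence
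$$\int_0^T(k\omega\Pi+k^3\Theta)\,dt\to0.\tag{8}$$

Equip the feasible triples $(x(0),\omega,w)$ with the metric
$$\Delta=|x(0)-x'(0)|+\int_0^T\big(|\omega-\omega'|+|\eta-\eta'|+1_{\{(v,u)\ne(v',u')\}}\big)dt .$$
By Gronwall's inequality and dominated convergence, the trajectories and $J^k$ depend continuously on the triple. The endpoint constraints are closed, so the space is complete.

Let $\varepsilon_k^2=J^*-\inf J^k+1/k$. Ekeland's principle (Vinter, 2010, Theorem 3.3.1) gives a feasible triple $(x^k(0),\omega^k,w^k)$ that has cost at most $J^*$, lies within distance $\varepsilon_k$ of the reference, and minimizes $J^k$ plus $\varepsilon_k$ times the distance to itself.

Thus (8) holds for these triples, and $(y^k,x^k)\to(y^*,x^*)$ in $W^{1,1}$. Passing to a subsequence, we have for a.e. $t$
$$\omega^k\to1,\quad\eta^k\to\eta^*,\quad k\Pi+k^3\Theta\to0,\quad(v^k,u^k)=(v^*,u^*)\ \text{for large }k.\tag{9}$$
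Below, $k$ is large, and $h_i^k$, $g_j^k$ denote $h_i$, $g_j$ along $(y^k,x^k)$.

### 3.3 Necessary Conditions for the Penalized Problems

We use the nonsmooth maximum principle (Vinter, 2010, Theorem 6.2.1), in the Bolza form obtained by adding a cost state.

> Let $(z,e)$ minimize $\phi(z(0))+\int_0^T\Lambda(t,z,e)\,dt$ subject to $\dot z=F(z,e)$, $e(t)\in\mathcal E(t)$ and $(z(0),z(T))\in S$. Assume that $S$ is closed, $\phi$ is Lipschitz, and $F$, $\Lambda$ and the graph of $\mathcal E$ are Lebesgue–Borel measurable in $(t,e)$. Assume that $(F,\Lambda)$ is Lipschitz in $z$ on a tube about the minimizer, with a measurable constant, depending on $(t,e)$, that is integrable along the optimal control. Then there is $(\lambda,p)\ne0$, with $\lambda\ge0$ and $p$ absolutely continuous, such that the following hold for $\mathcal H=\langle p,F\rangle-\lambda\Lambda$: $-\dot p\in\partial_z^C\mathcal H$ a.e.; $e(t)$ maximizes $\mathcal H$ over $\mathcal E(t)$ a.e.; and $(p(0),-p(T))\in\lambda\partial^C\phi\times\{0\}+N_S$.

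It applies to the perturbed problems, with a Lipschitz constant proportional to $1+\omega$. We obtain $(\lambda^k,p_H^k,p_L^k)\ne0$ with
$$
\begin{aligned}
-\dot p_H^k&=\omega^k\eta^kp_L^k+m^k\xi^k-\nabla g(y^k)^\top n^k,\\
-\dot p_L^k&=\omega^k(a^k-\eta^kp_L^k)-m^k\xi^k .
\end{aligned}\tag{10}
$$
Here $a_i^k\in\partial_x^C\langle p_i^k,f_i(x_i^k,u_i^k)\rangle$, and
$$
\begin{aligned}
n_j^k&=2\lambda^k(k\omega^k+k^3)(g_j^k)^+,\\
m_i^k&=2\lambda^k\big[(k\omega^k+k^3)(h_i^k)^+-k\omega^k\eta_i^k(h_i^k)^--k^3(h_i^k+\psi_i)^-\big].
\end{aligned}\tag{11}
$$
The terms with $k^3$ are absent in case (L). The transversality conditions are
$$
\begin{gathered}
|p_L^k(0)-\theta^k\xi^k(0)|\le\lambda^k\varepsilon_k,\qquad p_L^k(T)=-\vartheta^k\xi^k(T),\\
p_H^k(T)-\vartheta^k\xi^k(T)\in-N_\Gamma(y^k(T)),
\end{gathered}\tag{12}
$$
where $\theta_i^k,\vartheta_i^k\ge0$ and $\theta_i^kh_i^k(0)=\vartheta_i^kh_i^k(T)=0$.

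Set $\mu^k(t)=\int_t^Tn^k$ and $\nu^k(t)=\vartheta^k+\int_t^Tm^k$. Define $q^k$ and $H^k$ by (1) and (2) along $(y^k,x^k)$. Then $q_L^k(T)=0$, $-q_H^k(T)\in N_\Gamma(y^k(T))$, and
$$
\begin{aligned}
-\dot q_H^k&=\omega^k\eta^kp_L^k+\nu^k\dot\xi^k-\textstyle\sum_j\mu_j^k\nabla^2g_j(y^k)\dot y^k,\\
-\dot q_L^k&=\omega^k(a^k-\eta^kp_L^k)-\nu^k\dot\xi^k .
\end{aligned}\tag{13}
$$
Let $A^k(t)=\lambda^k+|q^k(t)|+|\mu^k(t)|$, and scale the multipliers so that
$$\|A^k\|_\infty+\|\nu^k\|_\infty=1.\tag{14}$$
Since $\psi_i\ge0$, formula (11) gives the sign rule
$$\dot\nu_i^k\le0\ \text{ where }h_i^k\ge0,\qquad\dot\nu_i^k\ge0\ \text{ where }h_i^k\le0.\tag{15}$$

Put $G^k(t,w)=H^k(t,w)-\lambda^kL(w)-\lambda^kk\Pi(y^k(t),x^k(t),\eta)$. For a.e. $t$ and all admissible $(\omega,w)$, the maximum condition gives
$$\omega^kG^k(t,w^k)\ge\omega G^k(t,w)-\lambda^k\varepsilon_k\big(|\omega-\omega^k|+|\eta-\eta^k|+1_{\{(v,u)\ne(v^k,u^k)\}}\big).\tag{16}$$

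In case (H), divide by $\omega$ and let $\omega\to\infty$. The function $G^k$ is continuous in $t$ and the sets $O_i^k$ are open, so the resulting inequality extends to all times:
$$G^k(t,w)\le\lambda^k\varepsilon_k\qquad\text{for every }t\in[0,T],\ w\in W^k(t).\tag{17}$$

In case (L), take $w=(v^*,u^k,0)$ in (16). This gives, a.e.,
$$\eta^k>0\ \Longrightarrow\ \beta^k:=\langle p_L^k,\xi^k\rangle\le\lambda^k\varepsilon_k.\tag{18}$$

### 3.4 Bounds on the Low Level Multipliers

**Proposition 3.** There is a constant $c_0$ such that the following hold.

(a) For each $\sigma>0$, all sufficiently large $k$, and all $t$,
$$\nu_i^k(t)\le c_0\max\{A^k(s):(t-\sigma)^+\le s\le T\}.$$

(b) In case (L), $\nu^k(t)\ge-c_0\max_{[t,T]}A^k$ for all $t$.

(c) In case (H), $\lambda^kk\Pi(y^k(t),x^k(t),0)\le c\|A^k\|_\infty$ for all $t$.

*Proof.* Write $h,\nu,A$ for $h_i^k,\nu_i^k,A^k$. For large $k$, the open set $\Sigma=\{t:k(h^-)^2<1\}$ lies in $O_i$. It contains $\{h\ge0\}$.

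For $t\in\Sigma$, use (16) with $\omega=\omega^k$, replacing only the $i$th block of $w^k$ by a value $w_i'$ from (7). By (2) and $\omega^k\ge\frac12$,
$$-\nu\,d_i(y^k,x^k,w_i^k)\ge-\nu\,d_i(y^k,x^k,w_i')-cA.$$
Now $\dot h=\omega^kd_i(y^k,x^k,w_i^k)$. For $c_0\ge2c/\gamma$ we therefore have, a.e. on $\Sigma$,
$$\nu>c_0A\ \Longrightarrow\ \dot h\le-\gamma/4,\tag{19}$$
$$\nu<-c_0A\ \Longrightarrow\ \dot h\ge\gamma/4\qquad\text{in case (H)}.\tag{20}$$

(a) Let $b$ be the asserted bound. Suppose that $s_0\in[t,T]$ satisfies $s_0>0$, $h(s_0)\ge0$ and $\nu(s_0)>b$. We claim that
$$h(s)\ge\tfrac\gamma4(s_0-s),\qquad\nu(s)\ge\nu(s_0)\qquad\text{on }[(s_0-\sigma)^+,s_0].$$
Assume this holds on $[s',s_0]$ with $s'>(s_0-\sigma)^+$. By continuity, a left neighborhood of $s'$ lies in $\Sigma$ and has $\nu>b$. There (19) extends the first inequality, and then (15) extends the second. Both inequalities are closed conditions, so the claim follows.

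If $s_0\le\sigma$, the claim contradicts $h(0)\le0$. Otherwise it gives $\max h\ge\gamma\sigma/4$, which is false for large $k$ by uniform convergence. Hence $\nu\le b$ at all positive times of $[t,T]$ where $h\ge0$.

At a time where $h<0$, (15) bounds $\nu$ from above by its value at the next zero of $h$. If there is no such zero, it bounds $\nu$ by $\nu(T)=\vartheta_i^k=0$. Continuity covers the time $0$.

(b) Where $\eta^k>0$ we have $t\in O$, so $|\xi^k|\ge r/4$. Since $\beta^k=\langle q_L^k,\xi^k\rangle-\nu|\xi^k|^2$, (18) gives $\nu\ge-c_0A$ there, after enlarging $c_0$. So a.e. on $\{\nu<-c_0A\}$ we have $\eta^k=0$, and $\dot\nu\le0$ by (11). A violation of (b) would therefore persist up to $T$, where $\nu(T)\ge0$.

(c) Suppose that $h(s_0)\ge0$ and $\nu(s_0)<-c_0\|A\|_\infty$. Then $s_0<T$. Run the continuation argument of (a) forward in time, with (20) in place of (19). It gives $h(s)\ge\frac\gamma4(s-s_0)$ and $\nu(s)\le\nu(s_0)$ on $[s_0,T]$, contradicting $h(T)\le0$. Together with (a), this shows that $|\nu|\le c_0\|A\|_\infty$ on $\{h\ge0\}$.

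Each component of $\{h>0\}$ starts at a zero of $h$, because $h(0)\le0$. On such a component, (11) gives
$$\frac d{dt}\big(\lambda^kkh^2\big)\le c\lambda^kk\omega^kh\le-c\dot\nu .$$
Integration yields $\lambda^kk(h^+)^2\le c\|A\|_\infty$. The same computation with $\mu_j^k$ bounds $\lambda^kk((g_j^k)^+)^2$. ∎

### 3.5 Limit Taking when $k\to+\infty$

**Convergence and boundary conditions.** By (13) and (14), $|\dot q^k|\le c\omega^k$, and $\omega^k\to1$ in $L^1$. By (12), the vectors $\theta^k$ are bounded. We use the theorems of Arzelà–Ascoli and Helly and weak* compactness to select a subsequence such that:

- $\lambda^k\to\lambda$, $q^k\to q$ uniformly, and $\mu^k\to\mu$ pointwise;
- $(\nu^k,a^k)\to(\nu,a)$ weakly* in $L^\infty$;
- $\theta^k$, $\vartheta^k$ and $\nu^k(0)$ converge.

The stated properties of $\mu$ follow from (11).

Consider a compact interval disjoint from $C_i$. For large $k$, $h_i^k$ is negative and bounded away from zero there and, in case (H), $h_i^k+\psi_i>0$. So $|\dot\nu_i^k|\le ck\omega^k\Pi$ on the interval. By (8), $\nu_i^k$ converges there uniformly to a constant.

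If $K_i\ne C_i$, then on a compact interval disjoint from $K_i$ we eventually have $\eta_i^k=0$ and $h_i^k+\psi_i>0$. Hence $\nu_i^k$ is non-increasing there. By Helly's theorem and a diagonal argument, we may take $\nu_i$ to be the pointwise limit of $\nu_i^k$ off $K_i$.

Define $\nu(0)=\lim(\nu^k(0)+\theta^k)$ and $\nu(T)=0$. The numbers $\theta_i^k,\vartheta_i^k$ are nonnegative, and they eventually vanish at an endpoint outside $C_i$. So this definition preserves the monotonicity and constancy just proved. Condition 3 follows from (12) and the closedness of the graph of $N_\Gamma$.

In (13), the weakly* convergent factors multiply factors that converge in $L^1$. Therefore $q$ is Lipschitz and satisfies (3) and
$$-\dot q_L=a-\eta^*p_L-\nu\dot\xi^*.\tag{21}$$

**Maximum conditions.** Let $Z(t)$ be the compact set of cluster points of $(\nu^k(t),a^k(t))$. By Mazur's lemma,
$$(\nu(t),a(t))\in\operatorname{co}Z(t)\quad\text{a.e.}\tag{22}$$
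Fix $t$ outside the exceptional null sets, and take $(\nu',a')\in Z(t)$. Let $p'$ and $H'$ be given by (1) and (2) with $\nu'$ in place of $\nu(t)$. Put $\beta_i'=\langle p_i',\xi_i^*(t)\rangle$.

In case (H), let $w\in W(t)\subset W^k(t)$. Since $\psi_i=0$ on $K_i$, we have $k\Pi(y^k,x^k,\eta)\le ck\Theta\to0$. So (17) gives $H'(t,w)\le\lambda$. Taking $(\omega,w)=(\frac12,w^k)$ in (16) and using (9) gives $H'(t,w^*)\ge\lambda$. These relations are affine in $\nu'$, so (22) proves condition 4.

In case (L), if $\eta^*(t)>0$, then $t\in O$, and (9) gives $k((h^k)^-)^2\to0$. In either alternative of Theorem 2.4(2), (16) therefore shows that $w^*(t)$ maximizes $H'-\lambda\ell$ over the stated set. By (22) the same holds for $H-\lambda\ell$.

**Adjoint inclusion.** We first show that, for a.e. $t\in C_i$, the numbers $\beta_i'$ arising from $Z(t)$ are all nonnegative or all nonpositive.

In case (H) with $t\in K_i$, maximization of $H'$ in $\eta_i$ gives $\beta_i'\le0$ if $\eta_i^*(t)>0$, and $\beta_i'\ge0$ if $\eta_i^*(t)=0$. For $t\notin K_i$ there is only one value $\beta_i'$.

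In case (L), let $b^k=(\beta^k-\lambda^k\varepsilon_k)^+$. Where $b^k>0$, (18) and (11) give $m^k\ge0$, and then (10) gives $\dot\beta^k\ge-c$. Thus $b^k+ct$ is non-decreasing, and $b^k(T)=0$ by (12). By Helly's theorem we may assume that our subsequence was chosen so that $b^k\to b$ pointwise. If $b(t)>0$, every $\beta'$ equals $b(t)$. If $b(t)=0$, every $\beta'$ is nonpositive. By (22), $\langle p_L,\xi^*\rangle^+=b$ a.e., which also proves Theorem 2.4(3).

By (9) and upper semicontinuity of the Clarke subdifferential, $a_i'\in D_i(t,p_i')$. Off $C_i$ we have $p_i'=p_i$, so (22) gives $a_i\in\mathcal A_i(t)$.

On $C_i$ we have $p_i'=p_i^\tau+\beta_i'\xi_i^*/r_i^2$, with $p_i^\tau$ independent of $\nu'$. The sum rule gives
$$a_i'\in D_i(t,p_i^\tau)+\beta_i'D_i(t,\xi_i^*/r_i^2).$$
The pairs $(\beta_i',a_i')$ that satisfy this inclusion, with $\beta_i'$ of a fixed sign, form a convex set. So (22) again gives $a_i\in\mathcal A_i(t)$, and (21) becomes (4).

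**End of the proof of Theorem 2.4.** Let $k\to\infty$ and then $\sigma\downarrow0$ in Proposition 3(a),(b). This yields
$$|\nu(t)|\le c_0\big(\lambda+\max_{[t,T]}|q|\big)\quad\text{a.e.}$$
Suppose that $\lambda=0$. Then (3) and (4) give $|\dot q(t)|\le c\max_{[t,T]}|q|$. In case (L) we have $q(T)=0$, so $q=0$ by Gronwall's inequality. Hence $\|A^k\|_\infty\to0$, and Proposition 3 gives $\|\nu^k\|_\infty\to0$. This contradicts (14). So $\lambda>0$, and division by $\lambda$ completes the proof. ∎

The rest of the argument concerns case (H).

**Nontriviality.** Suppose that condition 1 fails. Then $\|A^k\|_\infty\to0$, because the $\mu_j^k$ are nonnegative and non-increasing. By Proposition 3(a), $(\nu_i^k)^+\to0$ uniformly. Also $\nu_i^k\to0$ uniformly on the compact set $[0,T]\setminus O_i$.

In (17), choose the $i$th block of $w$ to be $w_i^{\rm out}$ if $t\in O_i$, and any value with $\eta_i=0$ otherwise. By (2), (7) and Proposition 3(c),
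$$\gamma\sum_{i:\,t\in O_i}(\nu_i^k(t))^-\le o(1)\quad\text{uniformly in }t.$$
Hence $\|\nu^k\|_\infty\to0$, contradicting (14).

**Contact condition.** Let $0<t<T$. By (8), there is $s_k\in[t,t+1/k]$ at which $\Theta\le k^{-2}$. So $(g_j^k)^+$ and $(h_i^k)^+$ are at most $1/k$ at $s_k$. If $t\in K_i$, then $s_k\in O_i^k$ and $\psi_i(s_k)\le c/k$, which gives $|h_i^k(s_k)|\le c/k$. Consequently
$$W(t)\subset W^k(s_k),\qquad k\Pi(y^k(s_k),x^k(s_k),\eta)\le c/k\quad\text{for }w\in W(t).$$

Let $(\mu',\nu')$ be a cluster point of $(\mu^k,\nu^k)(s_k)$. By (17), the Hamiltonian at $t$ formed with $(\mu',\nu')$ is at most $\lambda$ on $W(t)$. On $W_0(t)$ we may replace $\nu'$ by $\nu(t)$, because $d_i=0$ if $t\in C_i$, and $\nu_i'=\nu_i(t)$ if $t\notin C_i$.

Moreover, $\mu_j(t^+)\le\mu_j'\le\mu_j(t^-)$. Redefine $\mu(t)=\mu'$. This changes $\mu$ only at its countably many interior jumps and preserves everything proved so far. Condition 5 now holds on $(0,T)$.

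Let $t\in\{0,T\}$ and $w\in W_0(t)$. The endpoint constraints give $g_j^k(t)\le0$ and $h_i^k(t)\le0$. For each $i$ with $h_i^k(t)<0$, replace $\eta_i$ by $0$. By (12), $|p_i^k(t)|\le\varepsilon_k$ for these $i$, so $H^k(t,w)$ changes by at most $c\varepsilon_k$. After the replacement $\Pi=0$, and (17) gives
$$H^k(t,w)\le\lambda^k+c\varepsilon_k .$$
The limit is condition 5, because $\nu_i$ matters only if $t\notin C_i$, and then $\nu_i^k(t)\to\nu_i(t)$.

**Nondegeneracy.** Assume H6, and suppose that $\lambda=0$ and $p_H=p_L=0$ a.e. By (1) and (4), the $i$th block $q_i$ of $q_L$ satisfies $q_i=\nu_i\xi_i^*$ and $\dot q_i=\nu_i\dot\xi_i^*$ a.e.

On $\{\xi_i^*\ne0\}$, the function $\nu_i$ therefore agrees a.e. with the locally Lipschitz function $\langle q_i,\xi_i^*\rangle/|\xi_i^*|^2$, whose derivative is zero. Off $C_i$, $\nu_i$ is locally constant. These two open sets cover $[0,T]$, so $\nu_i$ equals a constant a.e. The constant is zero: use $q_i(T)=0$ if $T\in C_i$, and $\nu_i(T)=0$ otherwise. Thus $q_L=0$, and $\nu_i$ vanishes a.e. and at every point outside $C_i$.

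Now $q_H=\nabla g(y^*)^\top\mu$ a.e. Comparing distributional derivatives with (3) gives
$$\sum_j\nabla g_j(y^*)\,d\mu_j=0\quad\text{on }(0,T).$$
The measures $-d\mu_j$ are nonnegative and are carried by the active sets. Taking densities with respect to their sum and using H6(a), we find that they vanish on $(0,T)$.

So $\mu$ equals a constant $\bar\mu\ge0$ on $(0,T)$, and $q_H=\nabla g(y^*)^\top\bar\mu$. Moreover, $\bar\mu_j=0$ unless $j$ is active at $T$. Condition 5 at $T$ reads
$$\sum_j\bar\mu_j\langle\nabla g_j(y^*(T)),v\rangle\le0\qquad\text{for }w\in W_0(T).$$
By H6(b), $\bar\mu=0$, and so $q_H=0$.

It follows that $\mu_j(0)=0$ for the indices inactive at $0$. Condition 5 at $0$ reads $\sum_j\mu_j(0)\langle\nabla g_j(y_0),v\rangle\ge0$ for $w\in W_0(0)$. By H6(b), $\mu(0)=0$. This contradicts condition 1.

**Normality.** Under H4 and $0\in V_i$, the choices $v_i=0$ and $f_i=\pm\delta\xi_i^*/r_i$ give
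$$\underline m_i<0<\overline m_i\quad\text{on }C_i,\tag{23}$$
and hence H5. Under H4, every $v\in V$ with $|v|\le\delta$ is the first component of an element of $W_0(t)$: take $\eta=0$ and $u$ with $f(x^*(t),u)=v$.

If $\delta B\subset V_i$ for all $i$, then H6(a) and Gordan's alternative therefore give H6(b). Condition 4 with $\eta=0$ gives $\delta(|p_H|+|p_L|)\le\lambda$ a.e. By condition 6, $\lambda>0$, and we may scale to $\lambda=1$. Theorem 2.2 is proved. ∎

**Proof of Corollary 2.3.** By (23), H5 holds and all the stated sets $K_1$ are allowed. H6(a) holds because $\nabla g(y)=y\ne0$ on $\{g=0\}$.

By convexity, $\bar v=(y^*(T)-y_0)/T$ and its small positive multiples lie in $V$. We have $|y^*(T)|=R\ge|y_0|$ and $y^*(T)\ne y_0$. Hence $\langle y^*(T),\bar v\rangle>0$, and $\langle y_0,\bar v\rangle<0$ if $|y_0|=R$. The observation following (23) now gives H6(b). If $0\in\operatorname{int}V$, decrease $\delta$ and apply condition 7. ∎

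## 4. CONCLUSION

For convex velocity sets, and under the stated calmness, transversality and qualification hypotheses, the time-optimal bi-level sweeping problem satisfies a nondegenerate maximum principle, for any number of groups and arbitrary contact sets. The low level multiplier is bounded but need not be monotone where the reaction acts. The Hamiltonian obeys a tangential inequality even at isolated contact times.

Theorem 2.4 is more limited than Theorem 2.2. It needs the Slater condition (6), which fails when a group is dragged at its greatest possible speed, as in Example 1, and it gives only a one-sided condition at junctions. Removing these restrictions, and allowing the high level cost to depend on the low level states, are left for future work.
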